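\documentclass[authoryear,preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\E}{{\rm E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\eps}{\varepsilon}
\newcommand{\im}{{\rm Im}\,}
\newcommand{\pf}[1]{\vspace{0.3cm}\noindent{\bf Proof of #1:}}

\begin{document}

\begin{frontmatter}
\title{How Many Inverse Moments Does Dimension Reduction Need?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The standard inverse regression methods summarize a regression by its first one or two inverse moments. We determine what is lost by stopping at order $m$. The predictors are normal, with a mean drawn at random near a reference value. The regression has dimension $d$ and an arbitrary link, and each of its directions has strength at least $\eps$ in the inverse moments up to some fixed order. In the worst case, the sample size needed to establish the dimension from the first $m$ sample inverse moments is $\eps^{-2+o(1)}$ if $m\ge d$. It is exponential in a power of $1/\eps$ if $2\le m<d$, and it is infinite if $m=1<d$. For two moments and every $d\ge3$, its logarithm has the exact order $\eps^{-2}\log(1/\eps)$. The same order governs the $d$-th eigenvalue of the candidate matrices of Sliced Inverse Moment Regression (SIMR), Sliced Average Variance Estimation (SAVE) and Directional Regression (DR). The main tool is a sharp stability theorem for Gaussian convolutions whose Hessian is nearly singular.
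\end{abstract}
\end{frontmatter}

\section{Introduction}

Let $y$ be a response and $\x$ a $p$-dimensional predictor with mean $\mu$ and nonsingular covariance matrix $\Sigma$, and write $\z=\Sigma^{-1/2}(\x-\mu)$. Dimension reduction looks for a $p\times d$ matrix $\gamma$, with $d$ as small as possible, such that
\[
y\perp\!\!\!\perp\z\mid\gamma'\z .
\]
The number $d$ is the {\it dimension of the regression}, and ${\rm Span}\{\gamma\}$ is the {\it central dimension reduction subspace}, or CDRS \citep{cook1998}.

Sliced Inverse Regression (SIR) of \citet{li1991} uses the inverse mean $\E(\z|y)$ and may miss directions. SAVE \citep{cook1991} and DR \citep{liwang2007} also use the inverse second moment. Building on \citet{ye2003}, \citet{yeyang} introduced SIMR, a convex combination of the SIR matrix and the matrix $M_{\z\z'|y}=\E([\E(\z\z'|y)-{\rm I}]^2)$. They proved that its column space equals that of SAVE and contains those of SIR and $y$-based principal Hessian directions. They also gave tests for $d$, and showed by simulation that methods with the same column space can differ greatly in power. This leaves open how much power the first two inverse moments can deliver at all, and whether higher ones, such as the third moments of \citet{yin2003}, are needed.

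Existing theory mostly assumes the answer. Recovery of the whole CDRS is proved under nondegeneracy conditions \citep{lizha2005,liwang2007,portier}, which can fail \citep{glaws}. Rates of convergence are stated in terms of the $d$-th eigenvalue of the candidate matrix \citep{lin}, and \citet{huang} showed that for SIR this eigenvalue can be exponentially small in $d$. \citet{damian} related the order of the inverse moments to the dependence of the sample size on $p$, for a fixed link and a fixed design.

The closest earlier work is that of \citet{cmm}. For single-index models they proved that a random shift of the mean of normal predictors keeps the first Hermite coefficient away from zero, uniformly over a broad class of links. We take from them the random shift and the use of small-ball estimates for analytic functions. They noted that with several indices their bound applies to each {\it fixed} direction, and they left the general case open. The $d$-th eigenvalue concerns the weakest direction, which moves with the shift.

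This article determines how small that eigenvalue can be. Suppose that the inverse moments up to some order $k$ see every direction of the CDRS with strength at least $\eps$. Let $n_m(\eps)$ be the sample size with which the first $m<k$ sample inverse moments establish the dimension at most nearby designs, whatever the link. We prove that, as $\eps\to0$,
\[
\begin{array}{ll}
n_m(\eps)=\infty, & \mbox{if } m=1<d,\\[2pt]
\log n_m(\eps)\asymp\eps^{-2}\log(1/\eps),\qquad & \mbox{if } m=2<d \mbox{ or } 2\le m\le d-2,\\[2pt]
n_m(\eps)=\eps^{-2+o(1)}, & \mbox{if } m\ge d .
\end{array}
\]
In the remaining case $m=d-1\ge3$, the sample size is still exponential in a power of $1/\eps$, but our bounds on that power do not match. Thus a polynomial sample size suffices if and only if one uses as many inverse moments as there are directions.

Section~2 sets up the candidate matrices. Section~3 gives the population result and its consequences for SIMR, SAVE and DR. Section~4 treats tests for the dimension. Section~5 constructs the least favorable regressions. A discussion follows, and the proofs are collected in the Appendix.

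\section{Dimension Reduction Context}

\subsection{Sliced Regressions and Designs}

By a {\it regression} we mean the conditional distribution of $y$ given $\x$, and by a {\it design} the distribution $N_p(\mu,\Sigma)$ of $\x$. We keep $\Sigma$ fixed and let $\mu$ vary around a reference value. After an affine change of variables, $\Sigma={\rm I}$, the reference value is $0$, and $\z=\x-\mu$.

The range of $y$ is divided into $H$ fixed slices, with slice indicator $\tilde y$. From now on, the dimension and the CDRS are those of the regression of $\tilde y$ on $\x$. Thus
\[
\Pr(\tilde y=h\mid\x)=g_h(\gamma'\x),\qquad h=1,\ldots,H,\qquad \gamma'\gamma={\rm I}_d .
\]
The link $g=(g_1,\ldots,g_H)$ is only assumed to be measurable. The vector of slice probabilities is $F(a)$, where $a=\gamma'\mu$,
\[
F(a)=\int_{\R^d}g(u)\,\phi(u-a)\,du ,
\]
and $\phi$ is the standard normal density. We write $\B$ for the closed unit ball of $\R^d$ and $\Pr_a$ for the uniform distribution on it.

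The letters $c$ and $C$ denote positive constants that may change from line to line. Unless stated otherwise, they depend only on $d$ and on the orders of the moments involved, and not on $p$, $H$ or $g$. Vectors and tensors carry the Euclidean norm, and linear maps carry the operator norm.

The function $F$ is entire, and $F(a+ib)=e^{|b|^2/2}\,\E[g(a+u)e^{ib'u}]$ for $u\sim N_d(0,{\rm I})$. Since $\|g\|\le1$, Cauchy's estimates give
\begin{equation}
\|\nabla^jF(\zeta)\|\le C_j\,e^{|\im\zeta|^2},\qquad\zeta\in\C^d,\quad j\ge0 .
\label{growth}
\end{equation}

\subsection{Candidate Matrices of Order $m$}

Let ${\rm He}_j=(-1)^j\nabla^j\phi/\phi$, so that ${\rm He}_1(\z)=\z$ and ${\rm He}_2(\z)=\z\z'-{\rm I}$. Arrange
\[
T_{hj}=\E[1\{\tilde y=h\}\,{\rm He}_j(\z)]
\]
as a $p\times p^{j-1}$ matrix, and define
\[
K_m=\sum_{j=1}^m\sum_{h=1}^HT_{hj}T_{hj}' .
\]
With $f_h=\Pr(\tilde y=h)$, the sliced SIMR matrix of \citet{yeyang} is a weighted form of $K_2$:
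\[
M^{(\alpha)}_{\rm SIMR}=\alpha M_{\rm SIR}+(1-\alpha)M_{\z\z'|y}
=\sum_h\frac{\alpha\,T_{h1}T_{h1}'+(1-\alpha)\,T_{h2}T_{h2}'}{f_h}.
\]

We call the square root of the $d$-th eigenvalue of $K_m$ the {\it strength of order $m$} and denote it by $s_m(a)$. Write $J_l\varphi=(\varphi,\nabla\varphi,\ldots,\nabla^l\varphi)$. Since $T_{hj}$ is the $j$-th derivative of $F_h(\gamma'\mu)$ with respect to $\mu$, the column space of $K_m$ lies in the CDRS, and
\begin{equation}
s_m(a)=\min_{v\in\R^d,\ |v|=1}\|J_{m-1}\partial_vF(a)\| .
\label{strength}
\end{equation}

Let ${\cal R}(d,k,\eps)$ be the class of sliced regressions of dimension $d$ with $s_k(0)\ge\eps$. Every sliced regression of dimension $d$ belongs to such a class for some $k$ and some $\eps>0$. Otherwise $\partial_vF\equiv0$ for some $v\ne0$, so $g$ is invariant along $v$ and the dimension is less than $d$.

\section{The Strength of the First $m$ Inverse Moments}

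\subsection{Three Regimes}

At a single design, the inverse moments up to any given order can vanish while higher ones do not. We therefore discard a fraction $\eta\in(0,1)$ of the designs and define the {\it guaranteed strength}
\[
s_m^*(\eps)=\sup\left\{t\ge0:\ {\textstyle\Pr_a}\{s_m(a)\ge t\}\ge1-\eta\ \mbox{ for every regression in }{\cal R}(d,k,\eps)\right\}.
\]
For $2\le m<d$, put
\[
\beta=2\quad\mbox{if } m\le d-2,\qquad\qquad\beta=\frac2{m-1}\quad\mbox{if } m=d-1 .
\]
In particular, $\beta=2$ whenever $m=2$.

\begin{theorem}\label{thm1}
Fix $d\ge1$, $k>m\ge1$ and $\eta\in(0,1)$. The following hold as $\eps\to0$.

(a) If $m=1<d$, then $s_m^*(\eps)=0$.

(b) If $2\le m<d$, then
\[
\eps^{\,C\eps^{-2}}\le s_m^*(\eps)\le\eps^{\,c\,\eps^{-\beta}} .
\]

(c) If $m\ge d$, then $\eps^{1+o(1)}\le s_m^*(\eps)\le C\eps$.

\noindent Moreover, fix any $\kappa>0$ and allow $c$ to depend on it. In each case there is a binary regression in ${\cal R}(d,k,\eps)$ with $|g_1-1/2|\le\kappa$ for which $s_m(a)$ satisfies the stated upper bound at every $a\in\B$.
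\end{theorem}

The next two subsections give the lower bounds in (b) and (c). The upper bounds come from Section~5.

\subsection{The Inverse Second Moment}

Let $A(a)$ be the $Hd\times d$ matrix obtained by stacking the Hessians $\nabla^2F_h(a)$, and let $\sigma_d(A)$ be its smallest singular value. Then $s_m(a)\ge\sigma_d(A(a))$ for $m\ge2$. We must show that if $A$ is nearly singular throughout $\B$, then $F$ is nearly constant along one fixed direction.

The exact form of this statement is a classical problem. Hesse claimed that a homogeneous polynomial with singular Hessian depends on fewer variables, and \citet{gordan} showed that this is false from five variables on; see \citet{debondt}. The kernel of a singular Hessian of constant rank is tangent to affine subspaces on which the gradient is constant, but these subspaces need not be parallel. This structure underlies the cylinder theorem of \citet{hartman} and its complex analogue \citep{abe}. We need a quantitative version that uses only (\ref{growth}).

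\begin{proposition}\label{prop1}
There are constants $C$ and $R_0$, depending only on $d$ and $k$, with the following property. If $R\ge R_0$ and
\[
\max_{a\in\B}\ \det[A(a)'A(a)]^{1/2}<R^{-CR^2},
\]
then $s_k(0)\le C/R$.
\end{proposition}

The proof finds a short segment along which all derivatives of $F$ up to order $k-1$ are very close to rational functions of bounded degree. The following lemma then shows that they vary slowly.

\begin{lemma}\label{lemrational}
Let $f$ be a vector-valued entire function with $\|f(t)\|\le C_0e^{(\im t)^2}$. Let $q$ be a scalar polynomial with $q(0)=1$ and $P$ a vector-valued polynomial, both of degree at most $\nu$. Put $N=\lceil30R^2\rceil$, and suppose that
\[
\|q(t)f(t)-P(t)\|\le R^{-9N}\qquad\mbox{for complex } |t|\le R^{-7}.
\]
If $R\ge R_0$, then $\|f'(0)\|\le C/R$. Here $C$ and $R_0$ depend only on $C_0$ and $\nu$.
\end{lemma}

Proposition~\ref{prop1} implies that the analytic function $\det(A'A)$ is not identically zero, so $K_2$ has rank $d$ at almost every design. The loss in Theorem~\ref{thm1}(b) therefore cannot be seen by comparing column spaces.

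\subsection{The First $d$ Inverse Moments}

Any $d$ linearly independent polynomials have a nonzero generalized Wronskian formed from derivatives of order less than $d$ \citep{roth}. Applied to the partial derivatives of $F$, this suggests that $d$ inverse moments suffice. We need a form of this fact whose constant grows only exponentially with the degree.

\begin{lemma}\label{lemwronski}
Let $W$ be a linear space of dimension at most $l$ consisting of polynomial maps of degree at most $N$ from $\R^d$ to a Euclidean space, where $l,N\ge1$. For all $a$ outside a set of $\Pr_a$-probability at most $\eta$,
\[
\max_{\B}\|P\|\le C^N\|J_{l-1}P(a)\|\qquad\mbox{for all } P\in W,
\]
where $C$ depends only on $d$, $l$ and $\eta$.
\end{lemma}

On $\B$, the function $F$ is within $\eps^2$ of a polynomial of degree $N=o(\log(1/\eps))$. Hence $C^N=\eps^{-o(1)}$, which leads to Theorem~\ref{thm1}(c).

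\subsection{SIMR, SAVE and DR}

Let $M$ be the sliced candidate matrix of SAVE, of DR, or of SIMR$_\alpha$ with a fixed $\alpha\in[0,1)$. Define $\lambda^*(\eps)$ in the same way as $s_m^*(\eps)$, with the $d$-th eigenvalue of $M$ in place of $s_m(a)$.

\begin{corollary}\label{cor1}
If $d\ge3$ and $k\ge3$, then for each of these methods
\[
\log\frac1{\lambda^*(\eps)}\ \asymp\ \frac1{\eps^2}\log\frac1\eps .
\]
If $d\le2$ and $k\ge3$, then $\lambda^*(\eps)=\eps^{2+o(1)}$ for SIMR$_\alpha$ with $0<\alpha<1$.
\end{corollary}

\section{Testing the Dimension Using $m$ Inverse Moments}

In this section $p\ge d$ and $H\ge2$ are fixed, and constants may depend on $p$. Given i.i.d.\ observations, the {\it sample inverse moments of order at most $m$} are
\[
S_n=\Big(\sum_{i=1}^n1\{\tilde y_i=h\}\,\x_i^{\otimes j}:\ 1\le h\le H,\ 0\le j\le m\Big).
\]
A {\it test of order $m$} is any test, possibly randomized, that depends on the data only through $S_n$. It may use knowledge of the design. The sample matrices of SIR, SAVE, DR and SIMR$_\alpha$, including their standardization, are all functions of $S_n$ with $m=2$.

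Let $\mu$ be uniform on the unit ball of $\R^p$. Define $n_m(\eps)$ as the least $n$ for which some test of order $m$ has both of the following properties.
\begin{enumerate}
\item[(i)] At every design, it rejects with probability at most $0.05$ under every regression of dimension less than $d$.
\item[(ii)] For every regression in ${\cal R}(d,k,\eps)$, its power is at least $0.95$ on a set of $\mu$ of probability at least $1-\eta$.
\end{enumerate}

A small eigenvalue does not by itself rule out a good test, because the distribution of $S_n$ also depends on moments of higher order. The next lemma shows that this extra information does not help.

\begin{lemma}\label{lemtv}
There is $\kappa>0$, depending only on $p$ and $m$, with the following property. At a common design, consider two binary regressions with success probabilities $1/2+b(\z)$ and $1/2+\tilde b(\z)$. Suppose that $|b|,|\tilde b|\le\kappa$, that $\E b=\E\tilde b$, and that
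\[
\sum_{j=1}^m\|\E[(b-\tilde b)\,{\rm He}_j(\z)]\|^2\le\kappa/n .
\]
Then the two distributions of $S_n$ are within $1/2$ in total variation.
\end{lemma}

\begin{theorem}\label{thm2}
Fix $k>m\ge1$ and $\eta\in(0,1)$. The following hold as $\eps\to0$.

(a) If $m=1<d$, then $n_m(\eps)=\infty$.

(b) If $2\le m<d$, then
\[
c\,\eps^{-\beta}\log(1/\eps)\le\log n_m(\eps)\le C\eps^{-2}\log(1/\eps).
\]

(c) If $m\ge d$, then $n_m(\eps)=\eps^{-2+o(1)}$.

\noindent The upper bounds are attained by rejecting when the $d$-th eigenvalue of the sample version of $K_m$ exceeds $C/n$. This test does not use $k$ or $\eps$.
\end{theorem}

\section{Least Favorable Regressions}

We first construct a function $\Phi$ for which the minimum in (\ref{strength}) is zero at every point of $\B$. It need only behave well on a ball of large radius $R$. The next lemma turns it into a bounded link.

\begin{lemma}\label{lemrealize}
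Let $\Phi$ be holomorphic on the ball $|\zeta|\le R$ in $\C^d$ and real at real points, with $|\Phi(\zeta)|\le C_0e^{C_0|\im\zeta|}$. For large $R$ there is a real function $b$ with $|b|\le C$ such that $b*\phi$ and $\Phi$ have the same derivatives at $0$ up to order $\lfloor R^2/400\rfloor$, and
\[
\max_\B\|J_k(b*\phi-\Phi)\|\le R^{-cR^2}.
\]
The constants depend only on $C_0$, $d$ and $k$.
\end{lemma}

Write $s_m^\Phi$ for the right side of (\ref{strength}) with $\Phi$ in place of $F$.

\subsection{A Varying Coefficient Example for $d\ge m+2$}

Name the coordinates $w,\zeta_0,\ldots,\zeta_{d-2}$, and let
\[
\Phi=\frac1R\Big(\sum_{i=0}^m\zeta_i\sin^iw+\sum_{i>m}\cos\zeta_i\Big).
\]
This function satisfies the hypotheses of Lemma~\ref{lemrealize}. If $v$ involves only $\zeta_0,\ldots,\zeta_m$, then $R\,\partial_v\Phi=\sum_{i\le m}v_i\sin^iw$. At a point with $w=w_0$, choose $v$ so that this sum is proportional to $(\sin w-\sin w_0)^m$. It then vanishes to order $m$, so $s_m^\Phi\equiv0$.

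Now suppose that $J_m\partial_v\Phi(0)=0$ for some $v\in\R^d$. Differentiating in $\zeta_1$ gives $v_w=0$, and differentiating in $\zeta_i$ for $i>m$ gives $v_i=0$. The derivatives in $w$ of orders $0,\ldots,m$ then give $v_0=\cdots=v_m=0$. Since $R\Phi$ does not depend on $R$, it follows that $s_{m+1}^\Phi(0)=c/R$.

\subsection{An Envelope Example for $d=m+1\ge3$}

For small $\omega\in\C^m$, the polynomial
\[
\theta\mapsto2\omega_1\theta+\sum_{j=2}^m\omega_j\theta^j-\theta^2
\]
has a unique critical point $\theta(\omega)$ near $0$. Let $\psi(\omega)$ be its critical value. Both functions are holomorphic and real at real points, and
\[
\partial_1\psi=2\theta,\qquad\partial_j\psi=\theta^j\quad(j\ge2).
\]
On the $\omega_1$-axis, $\theta=\omega_1$ and $\psi=\omega_1^2$. Also $\theta=0$ when $\omega_1=0$, so $\omega_1$ divides $\theta$. Hence $\psi=(\omega_1\chi)^2$, where $\chi$ is holomorphic, real at real points, and $\chi(0)=1$.

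With $\omega=(\zeta_1,\ldots,\zeta_m)/R$, put
\[
u=\zeta_0/R+R^2\psi(\omega),\qquad\Phi=\Gamma(u),
\]
where $\Gamma(u)=\cos\sqrt u$ is entire. For $m=2$ and $d=3$ this is
\[
\Phi=\cos\sqrt{\frac{\zeta_0}R+\frac{\zeta_1^2}{1-\zeta_2/R}}\ .
\]

On a ball $|\zeta|\le cR$, the function $X=R\omega_1\chi(\omega)$ has bounded gradient and is real at real points, so $|\im X|\le C|\im\zeta|$. Since $|\sqrt u-X|\,|\sqrt u+X|=|\zeta_0|/R\le1$, we have $|\im\sqrt u|\le|\im X|+1$. Thus Lemma~\ref{lemrealize} applies with radius $cR$.

Differentiation gives
\[
\partial_v\Phi=\Gamma'(u)\Big(\frac{v_0}R+2Rv_1\theta+R\sum_{j=2}^mv_j\theta^j\Big).
\]
At a point of $\B$ with $\theta=\theta_0$, choose $v$ so that the bracket is proportional to $(\theta-\theta_0)^m$. This shows that $s_m^\Phi\equiv0$ on $\B$. On the $\zeta_1$-axis,
\[
\partial_v\Phi=\Gamma'(\zeta_1^2)\Big(\frac{v_0}R+2v_1\zeta_1+\sum_{j=2}^mR^{1-j}v_j\zeta_1^j\Big).
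\]
Since $\Gamma'(0)=-1/2$, the first $m+1$ Taylor coefficients of this function are a fixed invertible transform of the coefficients in the bracket. Hence $s_{m+1}^\Phi(0)\ge cR^{1-m}$.

\section{Discussion}

\citet{yeyang} recommended searching over combinations of the first two inverse moments. For $d\le2$, our results support this advice: SIMR retains the strength of any fixed higher order, up to a factor $\eps^{o(1)}$. For $d\ge3$, SIMR still has a guarantee that is uniform over all links. That guarantee is exponentially weak, however, and no other use of the same sample moments improves its order. Adding the moments of orders $3,\ldots,d-2$ does not improve it either. The exponential loss disappears only at order $d$.

These are worst-case statements for normal predictors, and a particular regression may be much easier. The lower bounds on the sample size do not cover iterative methods that return to the data after estimating some directions. Finally, for $m=d-1\ge3$ we have only shown that the power of $1/\eps$ in $\log n_m(\eps)$ lies between $2/(m-1)$ and $2$.

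\section*{Appendix}

We use four known results. In the first three, $P$ is a polynomial of degree at most $N$. Results (F1) and (F2) extend to values in a normed space by applying linear functionals.

\begin{enumerate}
\item[(F1)] If $E\subseteq\B$ and $\Pr_a(E)\ge\eta$, then $\max_\B|P|\le(4d/\eta)^N\sup_E|P|$ \citep{brudnyi}.

\item[(F2)] In one variable, Markov's inequality states that $\max_{[-r,r]}|P'|\le(N^2/r)\max_{[-r,r]}|P|$. Bernstein's inequality gives $|P(t)|\le(1+2|t|)^N\max_{[-1,1]}|P|$ for complex $t$. Applying the latter in each of $d$ variables shows that $P$ and its derivatives up to a fixed order are at most $C^N\max_\B|P|$ on the complex ball of radius $2$.

\item[(F3)] Under the standard normal distribution, $\|P\|_4\le3^{N/2}\|P\|_2$ \citep{nelson}. By H\"older's inequality, $\|P\|_2\le3^N\|P\|_1$.

\item[(F4)] Suppose that i.i.d.\ random vectors have a finite nonsingular covariance matrix and that some partial sum has a density. Then the standardized sums converge to the normal distribution in total variation \citep{prokhorov,bally}.
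\end{enumerate}

We also need the following consequence of (F1) and (F2).

\begin{lemma}\label{lementire}
Let $\Phi$ be entire on $\C^d$, with values in a finite-dimensional normed space, and suppose that $\|\Phi(\zeta)\|\le e^{C_0(1+|\zeta|^2)}$. Let $\Phi_N$ be its Taylor polynomial of degree $N$ at $0$. For $N\ge N_0(C_0,d)$:

(i) $\|\Phi-\Phi_N\|\le N^{-N/3}$ on $|\zeta|\le2$.

(ii) If $Q=[-r,r]^d\subseteq\B$ and $\zeta\in\C^d$ is within $\ell^1$-distance $r/N^2$ of $Q$, then $\|\Phi(\zeta)\|\le3\max_Q\|\Phi\|+4N^{-N/3}$.

(iii) If $M=\max_\B\|\Phi\|\ge N^{-N/4}$ and $N\ge N_0(C_0,d,\eta)$, then $\|\Phi(a)\|\ge(\eta/4d)^NM/4$ with $\Pr_a$-probability at least $1-\eta$.
\end{lemma}

\pf{Lemma \ref{lementire}}
Cauchy's estimate at radius $\sqrt j$ bounds the homogeneous part of degree $j$ by $e^{C_0(1+j)}(2/\sqrt j)^j$ on $|\zeta|\le2$. Summing over $j>N$ gives (i).

By Markov's inequality and Taylor's formula, $\|\Phi_N(a+\xi)\|\le\exp(N^2|\xi|_1/r)\max_Q\|\Phi_N\|$ for $a\in Q$. Together with (i), this gives (ii).

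If (iii) failed, (F1) and (i) would give $M-N^{-N/3}\le M/4+(4d/\eta)^NN^{-N/3}$. This is impossible for large $N$.

\pf{Lemma \ref{lemrational}}
Let $\|q\|=\max_{|t|\le4R}|q(t)|\ge1$. Write $qf=P_0+E$, where $P_0$ is the Taylor polynomial of $qf$ of degree $\nu$. For $\nu<j\le N$, the hypothesis bounds the $j$-th coefficient of $E$ by $R^{-9N+7j}$. For $j>N$, the growth of $f$ bounds it by $C_0\|q\|e^{16R^2}(4R)^{-j}$. Hence, on $|t|\le2R$,
\[
\|E(t)\|\le N(2/R)^N+C_0\|q\|e^{16R^2}2^{-N}\le\|q\|e^{-R^2}.
\]

Choose $R_1\in[R,2R]$ at distance at least $R/(2\nu+2)$ from the modulus of every root $\xi$ of $q$. For $|s|=R_1$ and $|t|\le4R$ we have $|t-\xi|\le|s-\xi|+6R\le(12\nu+13)|s-\xi|$. Therefore $\|q\|\le C|q(s)|$, and $\|E/q\|\le Ce^{-R^2}$ on the circle $|s|=R_1$.

Factor $q=q_{\rm in}q_{\rm out}$, where $q_{\rm out}(t)=\prod_{|\xi|>R_1}(1-t/\xi)$. Then $|q_{\rm out}|\le2^\nu$ on $|t|\le R_1$, and $|q_{\rm out}'(0)|\le\nu/R$. On the circle,
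\[
q_{\rm out}f=P_0/q_{\rm in}+q_{\rm out}E/q .
\]
The first term is the sum of a polynomial $P_1$ of degree at most $\nu$ and a proper rational function whose poles are inside the circle. The latter contributes zero to Cauchy's integral formula for the entire function $q_{\rm out}f$. Consequently,
\[
\|q_{\rm out}f-P_1\|\le Ce^{-R^2}\qquad\mbox{on }|t|\le R/2 .
\]
Since $f$ is bounded on the real line, $\|P_1\|\le C$ on $[-R/2,R/2]$, and Markov's inequality gives $\|P_1'(0)\|\le C/R$. The lemma follows from $f'(0)=P_1'(0)-q_{\rm out}'(0)f(0)+O(e^{-R^2})$.

\pf{Proposition \ref{prop1}}
Throughout, $R$ is large. Put
\[
N=\lceil30R^2\rceil,\qquad\tau=R^{-10N},\qquad\rho=R^{-6},\qquad Q=[-1/R,1/R]^d .
\]
Let $\|\wedge^jA\|$ be the norm of the $j$-th exterior power of $A$, that is, the product of its $j$ largest singular values. Define $\Omega_j=\max_Q\|\wedge^jA\|$ and $\Omega_0=1$. For a suitable $C$, the hypothesis gives $\Omega_d<\tau^{d(d+1)/2}$.

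\vspace{0.15cm}\noindent{\it Step 1: an approximate rank.}
Put $\theta_0=1$ and $\theta_j=\Omega_j/\Omega_{j-1}$. If $\theta_{j+1}\ge\tau\theta_j$ held for all $j<d$, we would have $\Omega_d\ge\tau^{d(d+1)/2}$. So there is a least $r\in\{0,\ldots,d-1\}$ with $\theta_{r+1}<\tau\theta_r$. Then $\theta_j\ge\tau^j$ for $j\le r$. It follows that $\Omega_0,\ldots,\Omega_r$ and $\tau\theta_r\Omega_r$ are all at least $\tau^{d(d+1)/2}$. Also $\theta_r\le C$ by (\ref{growth}).

Let $a_0\in Q$ attain $\Omega_r$. Apply Lemma~\ref{lementire}(ii) to each $\wedge^jA$ with degree $N_1=8d(d+1)N$. Since $N_1^{-N_1/3}\le\tau^{d(d+1)/2}$ and $\sqrt d\,\rho\le1/(RN_1^2)$, on the complex ball $|\zeta-a_0|\le\rho$ we have
\begin{equation}
\|\wedge^jA\|\le7\Omega_j\quad(j\le r),\qquad\|\wedge^{r+1}A\|\le7\tau\theta_r\Omega_r .
\label{minors}
\end{equation}

\vspace{0.15cm}\noindent{\it Step 2: an approximate kernel.}
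Suppose first that $r\ge1$. Let the columns of $U$ and $V$ be the $r$ leading left and right singular vectors of $A(a_0)$. Let $v$ be a real unit vector orthogonal to $V$, and put $L=U'AV$.

We have $|\det L(a_0)|=\Omega_r$ and $|\det L|\le7\Omega_r$. By Schwarz's lemma, $|\det L|\ge\Omega_r/2$ on $|\zeta-a_0|\le\rho/16$. On this ball,
\[
\|L^{-1}\|=\|\wedge^{r-1}L\|/|\det L|\le14/\theta_r .
\]
Define the holomorphic vector fields
\[
w=v-VL^{-1}U'Av,\qquad e=Aw .
\]
Then $w(a_0)=v$ and $U'e=0$. Cramer's rule and (\ref{minors}) give $|w|\le C$. Where $e\ne0$, put $u=e/\|e\|$. The matrices $(U,u)$ and $(V,v)$ have orthonormal columns, and
\[
\det[(U,u)^*A\,(V,v)]=\det[(U,u)^*A\,(V,w)]=\|e\|\det L .
\]
Hence $\|e\|\le14\tau\theta_r$ by (\ref{minors}).

Let $D$ denote the Jacobian, and let $e_h=\nabla^2F_h\,w$ be the blocks of $e$. The symmetry of the third derivatives of $F_h$ gives
\[
\nabla^2F_h\,(Dw)w=(De_h)w-(De_h)'w+(Dw)'e_h .
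\]
On $|\zeta-a_0|\le\rho/32$, Cauchy's estimates therefore give $\|Dw\|\le C/\rho$ and $\|A(Dw)w\|\le C\tau\theta_r/\rho$. The vector $(Dw)w$ lies in the column space of $V$, so it equals $VL^{-1}U'A(Dw)w$. The factor $\theta_r$ cancels, and on this ball
\begin{equation}
|w|\le C,\qquad\|Dw\|\le C/\rho,\qquad\|Aw\|\le C\tau,\qquad|(Dw)w|\le C\tau/\rho .
\label{field}
\end{equation}
If $r=0$, take $w\equiv v$ for any real unit vector $v$. Then (\ref{field}) follows directly from (\ref{minors}).

\vspace{0.15cm}\noindent{\it Step 3: the gradient is nearly constant on segments.}
Let $G=\nabla F$, so that $DG=A$. Fix $|\zeta-a_0|\le\rho/64$ and a complex $t$ with $|t|\le R^{-7}$. Solve $\dot\xi=t\,w(\xi)$, $\xi(0)=\zeta$, on $[0,1]$. The solution stays in the ball where (\ref{field}) holds.

Since $\ddot\xi=t^2(Dw)w$, we have $|\xi(1)-\zeta-tw(\zeta)|\le C\tau$. Since the derivative of $G(\xi)$ is $tAw$, we have $\|G(\xi(1))-G(\zeta)\|\le C\tau$. As $A$ is bounded on the ball,
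\begin{equation}
\|G(\zeta+tw(\zeta))-G(\zeta)\|\le C\tau .
\label{segment}
\end{equation}

\vspace{0.15cm}\noindent{\it Step 4: the derivatives are nearly rational.}
We have $|t|\,\|Dw\|\le C/R$ and $|tw|\le C\rho/R$. By the contraction principle, the map $\zeta\mapsto\zeta+tw(\zeta)$ has a holomorphic inverse $\Psi_t$ on the ball of radius $\rho/128$ about $a_0$. Its values lie in the ball of radius $\rho/64$, and $\Psi_t(a_0+tv)=a_0$. By (\ref{segment}), $\|G-G\circ\Psi_t\|\le C\tau$. Cauchy's estimates give
\[
\|\nabla^j(G-G\circ\Psi_t)(a_0+tv)\|\le C\tau\rho^{-j},\qquad j\le k .
\]

Let $\Delta(\zeta,t)=\det({\rm I}+tDw(\zeta))$. Say that a function of $(\zeta,t)$ has {\it type $l$} if its product with $\Delta^l$ is a polynomial in $t$ of degree at most $ld$, with coefficients holomorphic in $\zeta$. The Jacobian of $\Psi_t$ is $({\rm I}+tDw)^{-1}$ evaluated at $\Psi_t$. Hence, if $\varphi$ has type $l$, each partial derivative of $x\mapsto\varphi(\Psi_t(x),t)$ has the form $\tilde\varphi(\Psi_t(x),t)$ with $\tilde\varphi$ of type $l+2$.

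Since $G$ has type $0$, the product $\Delta(a_0,t)^{2j}\,\nabla^j(G\circ\Psi_t)(a_0+tv)$ is a polynomial in $t$ of degree at most $2jd$. In addition, (\ref{segment}) at $\zeta=a_0$ shows that $F(a_0+tv)$ is within $C\tau$ of an affine function of $t$. Put
\[
f(t)=J_{k-1}F(a_0+tv),\qquad q(t)=\Delta(a_0,t)^{2k}.
\]
Then $q(0)=1$, and for some polynomial $P$ of degree at most $2kd+1$,
\[
\|qf-P\|\le C\tau\rho^{-k}\le R^{-9N}\qquad\mbox{on }|t|\le R^{-7}.
\]

Both $a_0$ and $v$ are real, so (\ref{growth}) gives $\|f(t)\|\le Ce^{(\im t)^2}$. By Lemma~\ref{lemrational}, $s_k(a_0)\le\|f'(0)\|\le C/R$. Finally, $s_k$ is $C$-Lipschitz on $\R^d$ by (\ref{growth}), and $|a_0|\le\sqrt d/R$. Hence $s_k(0)\le C/R$.

\pf{Lemma \ref{lemwronski}}
We use induction on $l$. The case $l=1$ follows from (F1). Let $l\ge2$ and $W\ne\{0\}$. Choose $P_1\in W$ with $\max_\B\|P_1\|=1$, put $S=P_1\cdot P_1$, and define
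\[
{\cal T}P=\big(SP-(P\cdot P_1)P_1,\ \ S\,\nabla(P\cdot P_1)-(P\cdot P_1)\nabla S\big).
\]
Since ${\cal T}P_1=0$, the space ${\cal T}W$ has dimension at most $l-1$. Its elements have degree at most $4N$. By (F1), (F2) and the induction hypothesis, for $a$ outside a set of probability $\eta$ we have $S(a)\ge C^{-N}$ and
\[
\max_\B\|{\cal T}P\|\le C^N\|J_{l-2}{\cal T}P(a)\|\le C^N\|J_{l-1}P(a)\|\qquad\mbox{for all }P\in W.
\]

Fix such an $a$ and a $P\in W$, and write $\delta=\|J_{l-1}P(a)\|$. Put $\lambda=(P\cdot P_1)(a)/S(a)$ and $Y=P\cdot P_1-\lambda S$. Then $|\lambda|\le C^N\delta$ and $Y(a)=0$. The second component of ${\cal T}P$ equals $S^2\nabla(Y/S)$. By (F2), it is at most $C^N\delta$ on the complex ball of radius $2$.

For a real unit vector $u$, write $S(a+tu)=S(a)\prod_\xi(1-t/\xi)$, with at most $2N$ factors. If $t$ is a real multiple of $e^{i\vartheta}$, then $|1-t/\xi|\ge|\sin(\vartheta-\arg\xi)|$. The average of $\log|\sin|$ over a period is $-\log2$. So for some $\vartheta$, we have $|S(a+tu)|\ge4^{-N}S(a)$ on the whole line $t\in e^{i\vartheta}\R$.

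Integrating the derivative of $Y/S$ along this line gives $|Y(a+tu)|\le C^N\delta$ for $t\in e^{i\vartheta}[-1,1]$. By Bernstein's inequality, the same bound holds for all complex $|t|\le2$. Since $u$ was arbitrary, $\max_\B|Y|\le C^N\delta$.

It follows that $\max_\B|P\cdot P_1|\le C^N\delta$. The first component of ${\cal T}P$ then gives $\max_\B\|SP\|\le C^N\delta$. By (F1), $S\ge C^{-N}$ on half of $\B$, and a second use of (F1) gives $\max_\B\|P\|\le C^N\delta$.

\pf{Lemma \ref{lemrealize}}
Let $N=\lfloor R^2/400\rfloor$. The homogeneous part of $\Phi$ of degree $j$ is at most $C_0e^{C_0R}(|\zeta|/R)^j$. Therefore
\[
|\Phi-\Phi_N|\le1\ \mbox{ on }|\zeta|\le R/2,\qquad|\Phi_N(\zeta)|\le e^{CR+|\zeta|^2/400}\ \mbox{ on }\C^d .
\]
Let $u$ and $\tilde u$ be independent $N_d(0,{\rm I})$ vectors, and define the real polynomial $b_N(x)=\E\,\Phi_N(x+i\tilde u)$. Every nonconstant monomial in $u+i\tilde u$ has mean zero, so $b_N*\phi=\Phi_N$.

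Note that $\E[e^{|u|^2/200};|u|>R/4]\le Ce^{-R^2/64}$. For $|x|\le R/4$, split the expectation defining $b_N(x)$ at $|\tilde u|=R/4$. This gives $|b_N(x)|\le2+C_0\E e^{C_0|\tilde u|}\le C$. The global bound on $\Phi_N$ also gives $\|b_N1_{\{|u|>R/4\}}\|_2\le e^{-R^2/200}$. By (F3), every polynomial $P$ of degree at most $N$ satisfies
\[
|\E[b_N(u)P(u)]|\le\big(C+e^{-R^2/200}3^N\big)\|P\|_1\le C\|P\|_1 .
\]

By the Hahn--Banach theorem, there is a function $b$ with $|b|\le C$ and $\E[bP]=\E[b_NP]$ for all such $P$. Taking Hermite polynomials shows that $b*\phi$ has Taylor polynomial $\Phi_N$. On $|\zeta|\le2$, Lemma~\ref{lementire}(i) now gives
\[
|b*\phi-\Phi|\le N^{-N/3}+C_0e^{C_0R}(2/R)^N\le R^{-cR^2}.
\]
Cauchy's estimates give the bound on the derivatives.

\pf{Theorem \ref{thm1}}
{\it Lower bound in (b).} Apply Proposition~\ref{prop1} with $R=2C/\eps$. Since $s_k(0)\ge\eps$, we get $\max_\B\|\wedge^dA\|\ge R^{-CR^2}$. Apply Lemma~\ref{lementire}(iii) to $\wedge^dA$, with degree a sufficiently large multiple of $R^2$. As $\|A\|\le C$ on $\R^d$, for small $\eps$ we have
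\begin{equation}
s_m(a)\ge\sigma_d(A(a))\ge c\,\|\wedge^dA(a)\|\ge\eps^{\,C\eps^{-2}}
\label{hessbound}
\end{equation}
with probability at least $1-\eta$.

{\it Lower bound in (c).} Let $N$ be the least positive integer with $N^{-N/3}\le\eps^2$. Then $N=o(\log(1/\eps))$, and $N\ge k$ for small $\eps$. For a unit vector $v$, (F2) gives
\[
\eps\le\|J_{k-1}\partial_vF_N(0)\|\le C^N\max_\B\|\partial_vF_N\|,
\]
where $F_N$ is the Taylor polynomial of $F$ of degree $N$. Apply Lemma~\ref{lemwronski} to $W=\{\partial_vF_N:v\in\R^d\}$, and bound the derivatives of $F-F_N$ by Lemma~\ref{lementire}(i) and Cauchy's estimates. With probability at least $1-\eta$, and with $C$ depending also on $\eta$,
\[
s_m(a)\ge s_d(a)\ge C^{-N}\eps-C\eps^2=\eps^{1+o(1)} .
\]

{\it Upper bounds.} Take $g_2=1-g_1$. For (a) and (c), let $g_1(u)=1/2+2\eps\sum_i\cos u_i$. Then $s_k(0)\ge s_2(0)\ge\eps$, and $s_m\le C\eps$ everywhere. Also $K_1$ has rank at most one, because $\nabla F_2=-\nabla F_1$.

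For (b), take $\Phi$ from Section~5.1 if $d\ge m+2$ and from Section~5.2 if $d=m+1$. Let $b$ be given by Lemma~\ref{lemrealize}, with $|b|\le C$, and put $g_1=1/2+\kappa b/C$. We may assume $\kappa\le1/4$. Then
\[
s_k(0)\ge s_{m+1}(0)\ge cR^{-2/\beta},\qquad\max_\B s_m\le R^{-cR^2}.
\]
The choice $R=(c/\eps)^{\beta/2}$ completes the proof.

\pf{Corollary \ref{cor1}}
Write $\bar\mu_h=T_{h1}/f_h$ and $C_h=T_{h2}/f_h$. Then
\begin{gather*}
M_{\rm SIR}=\sum_hf_h\bar\mu_h\bar\mu_h',\qquad M_{\z\z'|y}=\sum_hf_hC_h^2,\qquad M_{\rm SAVE}=\sum_hf_h(C_h-\bar\mu_h\bar\mu_h')^2,\\
M_{\rm DR}=2M_{\z\z'|y}+2M_{\rm SIR}^2+2\,{\rm tr}(M_{\rm SIR})M_{\rm SIR},
\end{gather*}
where the last expression is from \citet{liwang2007}. For a unit vector $v$ in the CDRS,
\[
v'M_{\z\z'|y}v\ge\sum_h\|T_{h2}v\|^2\ge\sigma_d(A)^2 .
\]
Hence (\ref{hessbound}) gives the lower bounds on $\lambda^*$ for SIMR and DR.

For SAVE, put $t=v'M_{\rm SAVE}v$. Since $\sum_hf_hC_h=0$, the Cauchy--Schwarz inequality gives $v'M_{\rm SIR}v\le\sqrt t$. Since $f_h|\bar\mu_h|^2\le1$, we obtain $\sum_h\|T_{h2}v\|^2\le2t+2\sqrt t$, and (\ref{hessbound}) applies again.

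For $d\le2$, use Theorem~\ref{thm1}(c) and $v'M^{(\alpha)}_{\rm SIMR}v\ge\min(\alpha,1-\alpha)\,v'K_2v$.

In the binary regressions of Theorem~\ref{thm1} we have $f_h\ge1/4$, so each of these quadratic forms is at most $Cv'K_2v$. This gives the upper bounds on $\lambda^*$.

\pf{Lemma \ref{lemtv}}
The design is common, so we may replace $\x$ by $\z$ in $S_n$. Let $\pi(\z)$ be the vector of distinct monomials of degrees $1,\ldots,m$. Then $S_n$ consists of the two class counts and the two class sums of $\pi(\z_i)$.

No nonzero linear combination of the entries of $\pi$ is constant. Hence $\pi(\z)$ has a nonsingular covariance matrix. For the same reason, when $l$ is large the polynomial map $(\z_1,\ldots,\z_l)\mapsto\sum_i\pi(\z_i)$ has a surjective differential at some point, and thus almost everywhere. This sum has a density, so (F4) applies.

Consequently there are $n_0$ and $c_0>0$ with the following property. For $n\ge n_0$, take two independent sums, each of at least $n/4$ independent copies of $\pi(\z)$. Then a shift of norm at most $c_0\sqrt n$ changes their joint distribution by at most $1/8$ in total variation.

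Let $\kappa\le1/8$. The joint density of one observation is the mixture
\[
\Big(\frac12\pm b\Big)\phi=(1-2\kappa)\,\frac\phi2+2\kappa\Big(\frac12\pm\frac b{2\kappa}\Big)\phi ,
\]
and the same holds for $\tilde b$. Couple the two samples so that they have the same component indicators, the same responses, and the same predictors in the first component. This is possible because $\E b=\E\tilde b$. The class counts then agree. The class sums are $Z+Y$ and $Z+\tilde Y$, where $Z$ comes from the first component.

The difference $Y-\tilde Y$ is a sum of $n$ i.i.d.\ vectors. Each has mean of norm at most $C\sqrt{\kappa/n}$. Each has second moment at most $C\kappa$, because $\z$ is standard normal in both components. Thus $\E\|Y-\tilde Y\|^2\le C\kappa n$. For small $\kappa$, it follows that $\|Y-\tilde Y\|\le c_0\sqrt n$ with probability at least $7/8$.

Enlarge $n_0$, independently of $\kappa$, so that for $n\ge n_0$ each class contains at least $n/4$ observations from the first component with probability at least $7/8$. Given the indicators and the responses, $Z$ is independent of $(Y,\tilde Y)$ and is a pair of independent sums of copies of $\pi(\z)$. The total variation distance is therefore at most $3/8$ for $n\ge n_0$. For $n<n_0$ it is at most $2\kappa n_0$, which is at most $1/2$ for small $\kappa$.

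\pf{Theorem \ref{thm2}}
{\it Upper bounds.} Let $\hat T_{hj}$ be the sample mean corresponding to $T_{hj}$, and let $\hat s$ be the square root of the $d$-th eigenvalue of $\hat K_m=\sum_{h,j}\hat T_{hj}\hat T_{hj}'$. With $V_0=\sum_{j=1}^m\E\|{\rm He}_j(\z)\|^2$, we have $\E\sum_{h,j}\|\hat T_{hj}-T_{hj}\|^2\le V_0/n$.

Put $t_n=(20V_0/n)^{1/2}$. By Weyl's inequality for singular values, $\hat s$ is within $t_n$ of its population value with probability at least $0.95$. That value is zero when the dimension is less than $d$. So the test that rejects when $\hat s>t_n$ has level $0.05$, and its power is at least $0.95$ whenever $s_m(a)>2t_n$.

The density of $a=\gamma'\mu$ with respect to $\Pr_a$ is bounded by a constant $C$. Theorem~\ref{thm1}, applied with $\eta/C$, gives the upper bounds.

{\it Lower bounds.} Take $\kappa$ from Lemma~\ref{lemtv} and the corresponding binary regression from Theorem~\ref{thm1}. Put $\delta=\max_\B s_m$. Fix any $\mu$ with $|\mu|\le1$, write the success probability as $1/2+b(\z)$, and let $v$ attain the minimum in (\ref{strength}) at $a=\gamma'\mu$.

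Let $\tilde b$ be the conditional expectation of $b$ given the projection of $\z$ orthogonal to $\gamma v$. Then $|\tilde b|\le\kappa$, $\E\tilde b=\E b$, and $1/2+\tilde b$ defines a regression of dimension less than $d$. In an orthonormal basis containing $\gamma v$, the Hermite expansion of $b-\tilde b$ consists of those terms of $b$ that involve the coordinate $\gamma v$. Hence
\[
\sum_{j=1}^m\|\E[(b-\tilde b)\,{\rm He}_j(\z)]\|^2\le C\delta^2 .
\]
If $Cn\delta^2\le\kappa$, Lemma~\ref{lemtv} shows that every test of order $m$ and level $0.05$ has power at most $0.55$ at this design. The design was arbitrary, so $n_m(\eps)\ge\kappa/(C\delta^2)$. In the three cases we have $\delta=0$, $\delta\le\eps^{\,c\,\eps^{-\beta}}$ and $\delta\le C\eps$, respectively. This gives the lower bounds.

\end{document}
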